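\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Acceleration by Fixed Gradient Memory: A Sharp Integral Test, with Application to Classification under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional gradient methods move along a fixed convolution of past gradients. We determine which convergence rates such methods can guarantee on smooth convex functions. Let $L$ be the smoothness constant and $D$ the diameter of the initial sublevel set. Let $\varphi$ be nondecreasing, with $\varphi(t)/t$ nonincreasing. We prove that some fixed kernel guarantees the last-iterate error $O(LD^2/\varphi(k)^2)$ if and only if $\int_1^\infty\varphi(t)\,t^{-2}\,dt<\infty$. Hence, for each $\delta>0$, a linear time-invariant method converges at the nearly optimal rate $(\log k)^{2+\delta}/k^2$ with no schedule, restart or horizon, while no kernel attains $(\log k)^2/k^2$. Time-invariant methods with finite memory are known to be limited to $1/k$. We show that exponential tempering imposes the same limit, that untempered fractional memory of order $\alpha$ has the exact exponent $1+\alpha$, and that no kernel beats $1/k$ if $D$ is replaced by the distance to the minimizer. The accelerated method needs $O(\log(1/\eps))$ stored vectors for accuracy $\eps LD^2$. Its projected form tolerates gradient noise and follows a changing objective without detecting the changes.
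\end{abstract}

\section{Introduction}\label{sec:intro}

On a smooth convex function, gradient descent has error $O(1/k)$ after $k$ steps, and Nesterov's method \cite{nesterov} has error $O(1/k^2)$. The faster method uses a momentum coefficient that changes with $k$. Arjevani and Shamir \cite{as} showed that this is unavoidable for linear methods with finitely many state vectors: time-invariant coefficients cannot improve on $1/k$. Fractional gradient methods are also linear and time-invariant, but their memory is infinite. It is therefore natural to ask whether memory can do the work of a schedule.

The existing theory of fractional optimization leaves this open. Naifar \cite{naifar} proposed tempered fractional gradient descent (TFGD), which weights past gradients by exponentially damped binomial coefficients, and stated an $O(1/k)$ rate for convex losses. Aggarwal \cite{aggarwal} proved the same order for a method based on fractional derivatives of the objective. Fractional flows in continuous time are studied in \cite{hai,ranoto}, and compression of Caputo memory in \cite{lee}. The polynomial forgetting of Orvieto, Kohler and Lucchi \cite{orvieto} has time-dependent coefficients.

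The closest positive result is Yarotsky's corner gradient descent \cite{yarotsky}. On quadratic problems with power-law spectra, his stationary methods with infinite memory multiply the convergence exponent by any factor below two, which finite memory cannot do \cite{yv}. That analysis diagonalizes a constant Hessian, so it does not apply to general convex functions. It also leaves open how closely the endpoint can be approached. Other ways of avoiding a schedule use nonlinear feedback, such as adaptive restart \cite{oc} or closed-loop damping \cite{abc}.

We study all methods of the form
\begin{equation}\label{eq:kernel}
\theta_{k+1}=\theta_k-\frac1L\sum_{j=0}^k w_j\,\nabla f(\theta_{k-j}),
\end{equation}
where $(w_j)_{j\ge0}$ is an arbitrary real sequence. There are three contributions.

1. \textbf{An exact criterion.} A rate $LD^2/\varphi(k)^2$ is attained by some kernel if and only if
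\begin{equation}\label{eq:test}
I(\varphi):=\int_1^\infty\frac{\varphi(t)}{t^2}\,dt<\infty
\end{equation}
(Theorem \ref{thm:test}). The kernels that attain these rates are explicit and nonnegative, and the bound holds in every dimension. Necessity holds already on one-dimensional quadratics. It persists if the method reports a second fixed linear filter of its gradients (Theorem \ref{thm:output}).

2. \textbf{The roles of fractional order and tempering.} Fractional memory of order $\alpha\in(0,1)$ gives the sharp rate $k^{-(1+\alpha)}$. No exponentially tempered kernel beats $1/k$ (Corollary \ref{cor:frac}).

3. \textbf{The role of the sublevel set.} Nesterov's bound depends on the distance $R\le D$ from $\theta_0$ to a minimizer. No kernel has worst-case error $o(LR^2/k)$ (Theorem \ref{thm:distance}). So $D$ cannot be replaced by $R$ in our upper bounds.

As far as we know, these are the first linear time-invariant methods proved to beat $1/k$ on general smooth convex functions with bounded sublevel sets. Several ingredients come from earlier work. The one-step inequality and its use in an energy follow \cite{bt,cd}, and noise is handled as in \cite{lan}. Banks of exponential averages appear in \cite{lucas,yarotsky}. Damping that is nearly independent of frequency was Caputo's motivation for his derivative \cite{caputo}. Our lower bound starts from the generating functions used in \cite{yarotsky} and from the slit-plane argument of gain-margin theory \cite{ups}.

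\subsection*{Comparative Advantages}
\begin{itemize}
\item \textbf{Vs.\ finite or tempered memory} \cite{as,naifar}: the rate improves from $1/k$ to $(\log k)^{2+\delta}/k^2$.
\item \textbf{Vs.\ corner algorithms} \cite{yarotsky}: the guarantee covers non-quadratic functions, one kernel attains all exponents below two, and the remaining loss is determined exactly.
\item \textbf{Vs.\ scheduled acceleration} \cite{nesterov,bt}: we lose a polylogarithmic factor and use $D$ in place of $R$. In return, on a bounded domain the guarantee starts afresh after every change of the objective (Section \ref{sec:app}).
\end{itemize}

Sections \ref{sec:prelim} and \ref{sec:assump} give the definitions and assumptions. Section \ref{sec:results} proves the upper and lower bounds. Section \ref{sec:impl} gives an implementation with finitely many vectors, Section \ref{sec:app} treats classification with noisy and drifting data, and Section \ref{sec:conc} concludes.

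\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}[Attainable Profile]\label{def:profile}
A \emph{profile} is a nondecreasing function $\varphi:[1,\infty)\to(0,\infty)$ such that $\varphi(t)/t$ is nonincreasing. A kernel $(w_j)$ \emph{attains} $\varphi$ if there is a constant $C$ such that \eqref{eq:kernel} satisfies
\[
f(\theta_k)-\min f\le \frac{CLD^2}{\varphi(k)^2}\qquad(k\ge1)
\]
for every $d$, every convex $f:\R^d\to\R$ with $L$-Lipschitz gradient, and every $\theta_0$ for which $\{f\le f(\theta_0)\}$ has finite diameter $D$.
\end{definition}

A profile is continuous, and $\varphi(at)\le a\varphi(t)$ for $a\ge1$. For unbounded $\varphi$ put $\psi(m)=\min\{t\ge1:\varphi(t)\ge m\}$. Writing $1/\psi(m)=\int_{\psi(m)}^\infty t^{-2}dt$ and using Fubini's theorem gives
\begin{equation}\label{eq:fubini}
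I(\varphi)=\int_0^\infty\frac{dm}{\psi(m)}.
\end{equation}

\begin{definition}[Long-Memory Update Rule]\label{def:lmgd}
Let $\pi$ be a probability measure on $(0,1]$, let $\eta>0$, and let $\Pi$ be the projection onto a closed convex set $\cC\subseteq\R^d$. \emph{Long-memory gradient descent} (LMGD) starts from $x_0\in\cC$ and $u_0(\gamma)=0$, and sets
\begin{equation}\label{eq:lmgd}
\begin{aligned}
m_k&=\int u_k(\gamma)\,d\pi(\gamma), &\theta_k&=x_k+m_k,\\
x_{k+1}&=\Pi(\theta_k-\eta g_k), & v_{k+1}&=x_{k+1}-x_k,\\
u_{k+1}(\gamma)&=(1-\gamma)u_k(\gamma)+\gamma v_{k+1}.
\end{aligned}
\end{equation}
Here $g_k$ is the gradient, or an estimate of it, at $\theta_k$. For $0<\eps\le1$ we write
\[
\tau(\eps)=\pi\bigl((0,\eps]\bigr),\qquad M(\eps)=\int\frac{d\pi(\gamma)}{\max(\gamma,\eps)}.
\]
\end{definition}

At frequency $\eps$, the quantities $\tau(\eps)$ and $M(\eps)$ play the roles of friction and mass. Note that $M(\eps)\ge\max(1,\tau(\eps)/\eps)$ and $M(1)=1$.

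Without constraints, LMGD is a kernel method. Indeed $m_k=\sum_{j=1}^k b_jv_{k+1-j}$, where $b_j=\int\gamma(1-\gamma)^{j-1}d\pi$. Define $a_n\ge0$ by $\sum_{n\ge0}a_nz^n=(1-\sum_{j\ge1}b_jz^j)^{-1}$. Solving $v_{k+1}=m_k-\eta g_k$ gives $m_k=-\eta\sum_{n=1}^ka_ng_{k-n}$. Also $\theta_{k+1}-\theta_k=m_{k+1}-\eta g_k$. For $\eta=1/(2L)$ this is \eqref{eq:kernel} with $\theta_0=x_0$ and
\begin{equation}\label{eq:weights}
w_0=\tfrac12(1+a_1),\qquad w_j=\tfrac12a_{j+1}\quad(j\ge1).
\end{equation}

\begin{definition}[Fractional Memory]\label{def:frac}
For $0<\alpha<1$, the \emph{fractional kernel of order $\alpha$} is \eqref{eq:weights} for
\[
d\pi(\gamma)=\frac{\gamma^{\alpha-1}(1-\gamma)^{-\alpha}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,d\gamma .
\]
The beta integral gives $b_j=\bigl|\binom{\alpha}{j}\bigr|$, the absolute Gr\"unwald--Letnikov coefficients, and hence $\sum a_nz^n=(1-z)^{-\alpha}$.
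\end{definition}

\section{Assumptions}\label{sec:assump}

The upper bound allows the objective to change with time.

\begin{assumption}[Smoothness and Convexity]\label{ass:smooth}
Each objective $f_k:\R^d\to\R$ is convex with $L$-Lipschitz gradient, and $0<\eta\le1/(2L)$.
\end{assumption}

\begin{assumption}[Setting]\label{ass:setting}
Write $F_k=f_k-\min_{\cC}f_k$ and $g_k=\nabla f_k(\theta_k)+\zeta_k$. One of the following holds.
\begin{itemize}
\item[(S)] \emph{Static.} $\cC=\R^d$, $f_k=f$, $\zeta_k=0$, and $\{f\le f(x_0)\}$ has finite diameter $D$. We put $\sigma=\nu=k_0=0$.
\item[(N)] \emph{Noisy and drifting.} $\cC$ is compact with diameter $D$, and the $f_k$ are deterministic. Given the past, $\zeta_k$ has mean zero and second moment at most $\sigma^2$. For all $k\ge k_0$ we have $\sup_{\cC}|F_{k+1}-F_k|\le\nu$. The objective may change arbitrarily before time $k_0$.
\end{itemize}
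\end{assumption}

The criterion \eqref{eq:test} uses only setting (S).

\section{Main Results}\label{sec:results}

\subsection*{Upper Bounds}

Assumptions \ref{ass:smooth} and \ref{ass:setting} are in force in this subsection. Define the kinetic energy, the dissipation and the total energy by
\begin{gather*}
K_k=\int\frac{\|u_k(\gamma)\|^2}{\gamma}\,d\pi,\qquad
Q_k=\int\Bigl(\|u_k(\gamma)-m_k\|^2+(1-\gamma)\|u_k(\gamma)-v_{k+1}\|^2\Bigr)d\pi,\\
E_k=\E\bigl[2\eta F_k(x_k)+K_k\bigr].
\end{gather*}
Put $\beta=2\eta(\nu+\eta\sigma^2)$.

\begin{lemma}[Energy]\label{lem:energy}
All iterates $x_k$ and all minimizers of the $F_k$ on $\cC$ lie in one convex set of diameter $D$, and $\|u_k(\gamma)\|\le\gamma D$. For $k\ge k_0$,
\[
E_{k+1}\le E_k-\E Q_k+\beta\qquad\text{and}\qquad E_{k+1}\le5D^2+\beta .
\]
\end{lemma}

\begin{proof}
By induction $u_k(\gamma)=\gamma(x_k-\bar x_k)$, where $\bar x_0=x_0$ and $\bar x_{k+1}=(1-\gamma)\bar x_k+\gamma x_k$. So $\|u_k(\gamma)\|\le\gamma\operatorname{diam}\{x_0,\dots,x_k\}$, and $K_k$ is finite.

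Let $x\in\cC$ be determined by the past at time $k$. Smoothness and convexity give the first inequality below, and the projection gives the second:
\begin{align*}
f_k(x_{k+1})-f_k(x)&\le\ip{\nabla f_k(\theta_k)}{x_{k+1}-x}+\tfrac L2\|x_{k+1}-\theta_k\|^2,\\
2\eta\ip{g_k}{x_{k+1}-x}&\le\|\theta_k-x\|^2-\|x_{k+1}-x\|^2-\|x_{k+1}-\theta_k\|^2 .
\end{align*}
We have $-2\eta\ip{\zeta_k}{x_{k+1}-\theta_k}\le2\eta^2\|\zeta_k\|^2+\frac12\|x_{k+1}-\theta_k\|^2$ and $\E\ip{\zeta_k}{\theta_k-x}=0$. Since $\eta L\le\frac12$,
\begin{equation}\label{eq:onestep}
2\eta\,\E\bigl[F_k(x_{k+1})-F_k(x)\bigr]\le\E\bigl[\|\theta_k-x\|^2-\|x_{k+1}-x\|^2\bigr]+2\eta^2\sigma^2 .
\end{equation}
The identity $\|(1-\gamma)u+\gamma v\|^2=(1-\gamma)\|u\|^2+\gamma\|v\|^2-\gamma(1-\gamma)\|u-v\|^2$, together with $\int\|u_k\|^2d\pi=\|m_k\|^2+\int\|u_k-m_k\|^2d\pi$, gives
\begin{equation}\label{eq:kinetic}
K_{k+1}-K_k=\|v_{k+1}\|^2-\|m_k\|^2-Q_k .
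\end{equation}
Add \eqref{eq:kinetic} to \eqref{eq:onestep} with $x=x_k$, and use $F_{k+1}\le F_k+\nu$ on $\cC$. This proves the first energy inequality.

In setting (S) it follows that $2\eta F_k(x_k)\le E_k\le E_0=2\eta F_0(x_0)$, so the iterates stay in the initial sublevel set. In setting (N) they lie in $\cC$. Thus $\|u_k(\gamma)\|\le\gamma D$ in both cases. In particular $\|m_k\|\le D$ and $K_{k+1}\le D^2$. Finally, apply \eqref{eq:onestep} to a minimizer $x$ of $F_k$, for which $\|\theta_k-x\|\le2D$. This gives the second energy inequality.
\end{proof}

The averages $u_k(\gamma)$ with small $\gamma$ are nearly zero, because the iterates are confined. Any fast motion therefore differs from them and dissipates energy. The next lemma makes this quantitative at a scale $\eps$ that appears only in the analysis.

\begin{lemma}[Contraction at Every Scale]\label{lem:contract}
Let $0<\eps\le\frac12$, $\tau=\tau(\eps)>0$, $M=M(\eps)$ and $N=M/\tau$. For every $k\ge k_0$ and every integer $T\ge38N$,
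\[
E_{k+T}\le\frac{38N}{T}E_k+37M\eps^2D^2+3T\beta .
\]
\end{lemma}

\begin{proof}
Put $B=M\eps^2D^2$ and $S_i=(\eps^2D^2+Q_i/\tau)^{1/2}$. Recall that $M\ge1$ and $\tau\le M\eps$, so $1/\eps\le N$.

\emph{Kinetic energy.} For $\gamma\le\eps$ we have $\|u_i(\gamma)\|\le\eps D$ and $1-\gamma\ge\frac12$. Average the inequality $\|a\|^2\le2\eps^2D^2+2\|u_i(\gamma)-a\|^2$ over these $\gamma$, first with $a=m_i$ and then with $a=v_{i+1}$. This gives
\[
\|m_i\|^2\le2S_i^2,\qquad\|v_{i+1}\|^2\le4S_i^2 .
\]
Splitting the integral for $K_i$ at $\gamma=\eps$ gives
\[
K_i\le\tau\eps D^2+2M\|m_i\|^2+2Q_i/\eps\le6MS_i^2 .
\]
By \eqref{eq:kinetic}, also $K_{i+1}\le10MS_i^2$.

\emph{Potential energy.} Let $p_i=\int\gamma^{-1}u_i(\gamma)\,d\pi$. Then $p_i-p_{i+1}=m_i-v_{i+1}=\theta_i-x_{i+1}$. Splitting at $\eps$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:p}
\|p_i\|\le M\eps D+\sqrt{MK_i}\le\tfrac72MS_i .
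\end{equation}
Let $x^*$ minimize $F_k$ on $\cC$, and put $\Lambda_i=2\ip{p_i}{x_i-x^*}$. Then
\begin{align*}
\|\theta_i-x^*\|^2-\|x_{i+1}-x^*\|^2
&=\Lambda_i-\Lambda_{i+1}+2\ip{p_i}{v_{i+1}}+\|m_i-v_{i+1}\|^2\\
&\le\Lambda_i-\Lambda_{i+1}+26MS_i^2 .
\end{align*}
Use \eqref{eq:onestep} at time $i$ with $x=x^*$. Since $F_i(x^*)\le(i-k)\nu$, and by the bound on $K_{i+1}$,
\begin{equation}\label{eq:virial}
E_{i+1}\le\E[\Lambda_i-\Lambda_{i+1}]+36B+36N\,\E Q_i+T\beta\qquad(k\le i<k+T).
\end{equation}

\emph{Summation.} Put $\bar E=E_k+T\beta$. By Lemma \ref{lem:energy}, $\sum_{i=k}^{k+T-1}\E Q_i\le\bar E$, and $E_{k+T}-T\beta\le E_i\le\bar E$ for $k\le i\le k+T$. The first inequality in \eqref{eq:p} gives $|\Lambda_i|\le(3B+K_i)/\eps$, so $\E|\Lambda_i|\le N(3B+\bar E)$ for these $i$. Summing \eqref{eq:virial} yields
\[
TE_{k+T}\le2N(3B+\bar E)+36TB+36N\bar E+2T^2\beta .
\]
Divide by $T$ and use $38N\le T$.
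\end{proof}

\begin{theorem}[Convergence of LMGD]\label{thm:upper}
Put $M_j=M(2^{-j})$, $\tau_j=\tau(2^{-j})$, $T_0=1$, and $T_j=\lceil304M_j/\tau_j\rceil$ for $j\ge1$. If $\tau_j>0$ and $k\ge k_0+T_0+\dots+T_j$, then
\[
\E F_k(x_k)\le\frac{37M_jD^2}{4^j\,\eta}+4T_j(\nu+\eta\sigma^2).
\]
In setting (S) with $\eta=1/(2L)$, these $k$ also satisfy
\[
f(\theta_k)-\min f\le148\,M_j4^{-j}LD^2 .
\]
\end{theorem}

\begin{proof}
Let $B_j=M_j4^{-j}D^2$. The sequences $M_j$ and $T_j$ are nondecreasing, so $B_{j-1}\le4B_j$. We show by induction that $E_k\le74B_j+4T_j\beta$ for all the stated $k$. For $j=0$ this follows from Lemma \ref{lem:energy}. For $j\ge1$, Lemma \ref{lem:contract} with $\eps=2^{-j}$ and $T=T_j$ gives
\[
E_k\le\tfrac18(74B_{j-1}+4T_{j-1}\beta)+37B_j+3T_j\beta\le74B_j+4T_j\beta .
\]
Dividing by $2\eta$ proves the first claim. In setting (S), smoothness and the bound $\|\nabla f(x)\|^2\le2L(f(x)-\min f)$ give
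\[
f(\theta_k)-\min f\le2\bigl(f(x_k)-\min f\bigr)+L\|m_k\|^2 .
\]
Since $\|m_k\|^2\le K_k$, the right side is at most $E_k/\eta$.
\end{proof}

\subsection*{Lower Bounds and the Integral Test}

Now let $(w_j)$ be any real sequence. Take $L=1$, $f(\theta)=\mu\theta^2/2$ with $0<\mu\le1$, and $\theta_0=1$, so that $D=2$. Write $P_k(\mu)$ for the iterates of \eqref{eq:kernel}, and introduce the formal power series
\[
W(z)=\sum_{j\ge0}w_jz^j,\qquad G(z)=\frac{zW(z)}{1-z},\qquad V_\mu(z)=\sum_{k\ge0}P_k(\mu)z^k .
\]
The recursion is equivalent to $(1-z)(1+\mu G)V_\mu=1$. We identify the disc $|z|<1$ with the half-plane $\re s>0$ through $s=(1-z)/(1+z)$. Primes on functions of $s$ denote $d/ds$.

\begin{lemma}[Positive-Real Representation]\label{lem:pr}
Suppose that $(P_k(\mu))_k$ is bounded for each $\mu\in(0,1]$. Then $G$ is analytic in the disc and $1+G=Y^2$, where $Y(1)=1$, $\re Y>0$, and
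\begin{equation}\label{eq:herglotz}
Y(s)=\kappa s+\int_{[0,\infty)}\frac{s}{s^2+\xi^2}\,d\rho(\xi)
\end{equation}
for some $\kappa\ge0$ and some positive measure $\rho$. For $q>0$ and $\mu=1/(1+q^2)$,
\begin{equation}\label{eq:A}
V_\mu=\frac{1+q^2}{2}\,A_q,\qquad A_q(s):=\frac{1+1/s}{q^2+Y(s)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Each $V_\mu$ is analytic in the disc. So is $Z=(1-z)V_1$, which equals $1$ at $z=0$. Formally $Z(1+G)=1$, and therefore
\[
(1-z)V_\mu\cdot\bigl((1-\mu)Z+\mu\bigr)=Z .
\]
This identity involves only convergent series, so it holds in the disc. It shows that $Z\ne-\mu/(1-\mu)$ for $0<\mu<1$. Thus $Z$ omits $(-\infty,0)$, and by the open mapping theorem it omits $0$ as well.

Hence $G=1/Z-1$ is analytic. The principal root $Y=Z^{-1/2}$ has positive real part, is real on the real axis, and equals $1$ at $z=0$, that is, at $s=1$. By Herglotz's theorem \cite[Ch.~1]{duren}, such a function is an average of the functions
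\[
\frac{1-z^2}{1-2z\cos t+z^2}=\frac{s}{s^2\cos^2(t/2)+\sin^2(t/2)}
\]
over a probability measure on angles $t$. Substituting $\xi=|\tan(t/2)|$ gives \eqref{eq:herglotz}, where $\kappa$ is the mass at $\xi=\infty$. Formula \eqref{eq:A} follows from $1+\mu G=\mu(q^2+Y^2)$ and $1-z=2s/(1+s)$.
\end{proof}

Put $y(s)=sY(s)$. For real $\omega\in(0,1]$ put
\[
\Delta(\omega)=\omega y'(\omega)=2\kappa\omega^2+\int\frac{2\omega^2\xi^2}{(\omega^2+\xi^2)^2}\,d\rho(\xi).
\]
Then $0\le\Delta\le2y$. Since $Y'(\omega)=(\Delta-y)/\omega^2$ and $y(1)=1$, we obtain
\begin{equation}\label{eq:budget}
0<y(\omega)\le1,\qquad|Y'(\omega)|\le\frac{Y(\omega)}{\omega},\qquad\int_0^1\Delta(\omega)\,\frac{d\omega}{\omega}\le1 .
\end{equation}
The quantity $\Delta(\omega)$ measures the damping available near frequency $\omega$. The last inequality limits its total over all scales. The next lemma shows that weak damping at any scale forces slow convergence.

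\begin{lemma}[Resonance]\label{lem:res}
Let $\varphi$ be a profile such that
\begin{equation}\label{eq:hyp}
|P_k(\mu)|\le\frac1{\sqrt\mu\,\varphi(k)}\qquad(k\ge1,\ 0<\mu\le1).
\end{equation}
There is an absolute constant $C_0$ such that, for $0<\omega\le\frac13$:
\begin{itemize}
\item[(a)] $\varphi(1/\omega)\le C_0Y(\omega)$;
\item[(b)] $\varphi(n)\le C_0Y(\omega)$ for every real $n\ge1$ with $n\Delta(\omega)\le Y(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
All constants in this proof are absolute.

\emph{Step 1: test points.} Let $|s|\le1$ and $h=\re s>0$. Then $|z|\le1-h/2$ and $|dz/ds|\le2$. Also $k/\varphi(k)\le(k+1/h)/\varphi(1/h)$. Differentiating the series for $V_\mu$ and using \eqref{eq:hyp} and \eqref{eq:A},
\begin{equation}\label{eq:derbound}
|V_\mu'|\le\frac{12}{\sqrt\mu\,h^2\varphi(1/h)},\qquad |A_q'(s)|\le\frac{24}{q\,h^2\varphi(1/h)} .
\end{equation}
Consequently $\varphi(1/h)\le Cq$ whenever $s$ and $q$ satisfy
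\begin{equation}\label{eq:testpoint}
|A_q(s)|\ge\frac{c}{hq^2}\qquad\text{and}\qquad\left|\frac{A_q'(s)}{A_q(s)}\right|\ge\frac ch .
\end{equation}
We will check the second condition through
\begin{equation}\label{eq:logder}
-\frac{A_q'}{A_q}=\frac1{s(1+s)}+\frac{2YY'}{q^2+Y^2}.
\end{equation}

\emph{Step 2: a real test point.} Take $s=h=\omega$ and any $q\ge3Y(\omega)$. Then $A_q\ge9/(10\omega q^2)$. The first term on the right of \eqref{eq:logder} is at least $1/(2\omega)$. By \eqref{eq:budget}, the second has modulus at most $1/(5\omega)$. So \eqref{eq:testpoint} holds, and the choice $q=3Y(\omega)$ proves (a).

\emph{Step 3: a test point near the imaginary axis.} Let $\delta_0\in(0,1)$ be a small constant, fixed below. If $n\le\delta_0^{-2}/\omega$, then (b) follows from (a). Otherwise put $\delta=1/(\delta_0n\omega)<\delta_0$ and $h=\delta\omega$. Write $\Delta=\Delta(\omega)$ and $y_0=y(\omega)$. The hypothesis of (b) becomes
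\begin{equation}\label{eq:weak}
\Delta\le\delta_0\,\delta\,y_0 .
\end{equation}
Consider $s=h+it$ with $\omega\le t\le2\omega$, so that $\omega\le|s|\le3\omega$. Let $\Omega=[\omega/2,4\omega]$. The formula for $\Delta$ gives $\rho(\Omega)\le C\Delta$. Moreover
\[
|s^2+\xi^2|\ge c(\omega^2+\xi^2)\quad(\xi\notin\Omega),\qquad
|s^2+\xi^2|\ge\omega|s-i\xi|\ge\omega h\quad(\xi\in\Omega).
\]
For each $\xi$, the mean of $|s-i\xi|^{-2}$ over $t\in[\omega,2\omega]$ is at most $4/(h\omega)$. We can therefore fix $t$ so that
\[
\int_\Omega\frac{d\rho(\xi)}{|s-i\xi|^2}\le\frac{C\Delta}{h\omega}.
\]
From \eqref{eq:herglotz} we have the identities
\begin{align*}
y(s)-y_0&=(s^2-\omega^2)\Bigl(\kappa+\int\frac{\xi^2\,d\rho}{(s^2+\xi^2)(\omega^2+\xi^2)}\Bigr),\\
sy'(s)&=2s^2\Bigl(\kappa+\int\frac{\xi^2\,d\rho}{(s^2+\xi^2)^2}\Bigr),\\
\re Y(s)&=h\Bigl(\kappa+\int\frac{|s|^2+\xi^2}{|s^2+\xi^2|^2}\,d\rho\Bigr).
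\end{align*}
In each of the first two lines, $\kappa$ and the integral outside $\Omega$ contribute at most $C\Delta$, and the integral over $\Omega$ contributes at most $C\Delta/\delta$. In the third line these contributions are at most $C\delta y_0/\omega$ and $C\Delta/\omega$. By \eqref{eq:weak},
\[
|y(s)-y_0|+|sy'(s)|\le C\delta_0y_0,\qquad\re Y(s)\le C\delta y_0/\omega,
\]
with $C$ independent of $\delta_0$. Require $C\delta_0\le\frac14$ and choose $q=|Y(s)|$. Then
\[
\tfrac14Y(\omega)\le q\le\tfrac54Y(\omega),\qquad
|Y'(s)|=\frac{|sy'(s)-y(s)|}{|s|^2}\ge\frac{cq}{\omega},
\]
and
\[
|q^2+Y(s)^2|=2q\re Y(s)\le C\delta q^2 .
\]
The first condition in \eqref{eq:testpoint} follows. By \eqref{eq:logder}, $|A_q'/A_q|\ge(c/\delta-1)/\omega$, which gives the second condition once $\delta_0$ is small enough. Since $1/h=\delta_0n$, Step 1 gives
\[
\varphi(n)\le\varphi(\delta_0n)/\delta_0\le CY(\omega).\qedhere
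\]
\end{proof}

\begin{theorem}[Integral Test]\label{thm:test}
A profile $\varphi$ is attained by some kernel if and only if $I(\varphi)<\infty$. In that case it is attained by a nonnegative kernel of the form \eqref{eq:weights}.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Replacing $\varphi$ by $\max(\varphi(t)/\varphi(1),\sqrt t)$, we may assume that $\varphi(1)=1$ and that $\varphi$ is unbounded. Write $I=I(\varphi)\ge1$ and $n_j=\psi(2^j)$. Then $n_0=1$, $\varphi(n_j)=2^j$ and $n_{j+1}\ge2n_j$. Define a probability measure by
\[
\pi(\{2^{-j}\})=\frac1{n_j}-\frac1{n_{j+1}}\qquad(j\ge0).
\]
Then $\tau_j=1/n_j$. By \eqref{eq:fubini}, $M_j\le\sum_{i\ge0}2^i/n_i\le2I$. Hence $T_0+\dots+T_j\le CIn_j$.

Given $k\ge1$, take the largest $j$ with $T_0+\dots+T_j\le k$. Then $k<CIn_{j+1}$, so $\varphi(k)\le CI\,2^{j+1}$. Theorem \ref{thm:upper} gives
\[
f(\theta_k)-\min f\le296\,I\,4^{-j}LD^2\le\frac{CI^3LD^2}{\varphi(k)^2}.
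\]

\emph{Necessity.} We may assume that $\varphi$ is unbounded. After multiplying $\varphi$ by a constant, \eqref{eq:hyp} holds. Lemma \ref{lem:res}(a) shows that $Y(\omega)\to\infty$ as $\omega\to0$. The number $n=\psi(2C_0Y(\omega))$ violates the conclusion of Lemma \ref{lem:res}(b), so
\[
\frac1{\psi(2C_0Y(\omega))}<\frac{\Delta(\omega)}{Y(\omega)}\qquad(0<\omega\le\tfrac13).
\]
The smooth map $\omega\mapsto2C_0Y(\omega)$ takes every value in $[2C_0Y(\frac13),\infty)$. Hence, by \eqref{eq:budget},
\[
\int_{2C_0Y(1/3)}^\infty\frac{dm}{\psi(m)}
\le2C_0\int_0^{1/3}\frac{\Delta(\omega)}{Y(\omega)}\,|Y'(\omega)|\,d\omega
\le2C_0\int_0^{1/3}\Delta(\omega)\,\frac{d\omega}{\omega}\le2C_0 .
\]
Since $\psi\ge1$, \eqref{eq:fubini} shows that $I(\varphi)<\infty$.
\end{proof}

For $p>0$, the function $t/(1+p^{-1}\log t)^p$ is a profile, and its integral is finite exactly when $p>1$. Thus the rate $(\log k)^{2p}/k^2$ is attainable if and only if $p>1$. In particular, no fixed kernel attains $1/k^2$.

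\begin{corollary}[Fractional Order and Tempering]\label{cor:frac}
\leavevmode
\begin{itemize}
\item[(a)] The fractional kernel of order $\alpha$ guarantees $f(\theta_k)-\min f\le C_\alpha LD^2k^{-(1+\alpha)}$. Every profile that it attains is $O(t^{(1+\alpha)/2})$.
\item[(b)] If $W$ extends meromorphically to a neighborhood of $z=1$, then every profile that the kernel attains is $O(\sqrt t)$. This applies if $w_j=O(e^{-\lambda j})$ for some $\lambda>0$, if $W$ is rational, or if $P_k(\mu)$ decays geometrically for even one $\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Here $\tau_j\asymp2^{-\alpha j}$ and $M_j\asymp2^{(1-\alpha)j}$, with constants depending on $\alpha$. So $T_j\asymp2^j$, and Theorem \ref{thm:upper} gives the rate. By \eqref{eq:weights}, $Y(\omega)^2\asymp\omega^{-(1+\alpha)}$, and Lemma \ref{lem:res}(a) gives the converse.

(b) The function $y^2=s^2(1+G)$ is meromorphic near $s=0$ and bounded on $(0,1]$, so it is analytic at $0$. If it vanishes there, then $Y(\omega)=O(\omega^{-1/2})$, and Lemma \ref{lem:res}(a) applies. Otherwise $y$ is analytic at $0$, so $Y(\omega)\asymp1/\omega$ and $\Delta(\omega)=O(\omega)$. Lemma \ref{lem:res}(b) then gives $\varphi(c/\omega^2)=O(1/\omega)$. For the last example, $V_\mu$ is analytic in a larger disc and $\mu zW=1/V_\mu-1+z$.
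\end{proof}

Part (b) covers TFGD for all fixed parameters. The binomial weights, the generating function and the one-buffer recursion given in \cite{naifar} describe three different kernels, but all three decay exponentially. For rational $W$, part (b) is a version of the barrier in \cite{as}.

A time-invariant method may report a point other than the one at which it takes the gradient. This does not change the criterion.

\begin{theorem}[Separate Output Filter]\label{thm:output}
Let $\theta_k$ obey \eqref{eq:kernel}, and let $\hat\theta_k=\theta_0-L^{-1}\sum_{j=1}^k\hat w_j\nabla f(\theta_{k-j})$ for any real sequence $(\hat w_j)$. If the bound of Definition \ref{def:profile} holds with $\hat\theta_k$ in place of $\theta_k$, then $I(\varphi)<\infty$.
\end{theorem}

\begin{proof}
We may assume that $\varphi$ is unbounded and that, on the quadratics above, $\hat\theta_k$ obeys the bound \eqref{eq:hyp}. Let $X_\mu$ be its generating function. Then $U_\mu=1-(1-z)X_\mu$ is analytic in the disc. Formally $U_\mu=\mu\hat G/(1+\mu G)$, where $\hat G=\sum_{j\ge1}\hat w_jz^j$. With $Z=1/(1+G)$ and $\mu=1/(1+q^2)$, this gives
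\[
U_\mu(1+q^2Z)=U_1 .
\]
Since $\hat\theta_k\to0$, neither $U_\mu$ nor $U_1$ vanishes identically. So $Z$ is meromorphic in the disc, and $U_1$ vanishes wherever $Z$ is negative. If $Z$ took a value in $(-\infty,0]\cup\{\infty\}$, it would take uncountably many negative values, and $U_1$ would have uncountably many zeros. Hence $Y=Z^{-1/2}$ again satisfies \eqref{eq:herglotz} and \eqref{eq:budget}.

Next, $X_\mu-X_1=\frac12q^2U_1A_q$. So for $q\ge1$ the second bound in \eqref{eq:derbound} holds for $U_1A_q$, with a larger constant. Therefore \eqref{eq:testpoint} still implies $\varphi(1/h)\le Cq$, provided that $q\ge1$ and $|U_1-1|+h|U_1'|$ is small enough. At the test points of Lemma \ref{lem:res} we have $|s|\le3\omega$, and summing the series for $X_1$ gives
\begin{equation}\label{eq:U}
|U_1-1|+h|U_1'|\le C\omega\Bigl(1+\sum_{1\le k\le1/h}\frac1{\varphi(k)}\Bigr).
\end{equation}
At the real test point, the right side tends to $0$ with $\omega$. Taking $q=3\max(Y(\omega),1)$ shows that $Y(\omega)\to\infty$ and proves Lemma \ref{lem:res}(a) for small $\omega$.

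Now suppose that $n(\Delta(\omega)+\sqrt\omega)\le Y(\omega)$. To bound $\varphi(n)$ by $CY(\omega)$, we may assume $\varphi(n)\ge Y(\omega)$. Then $n/\varphi(n)\le\omega^{-1/2}$ and $n\le\omega^{-3/2}$. At the complex test point $1/h\le n$, so the sum in \eqref{eq:U} is at most $(1+\log n)\,n/\varphi(n)$. The right side of \eqref{eq:U} is thus $O(\sqrt\omega\log(1/\omega))$. So Lemma \ref{lem:res}(b) holds for small $\omega$ with $\Delta+\sqrt\omega$ in place of $\Delta$. Since $\int_0^1\omega^{-1/2}d\omega<\infty$, the necessity argument of Theorem \ref{thm:test} applies.
\end{proof}

The last result of this section explains why our rates are stated in terms of the sublevel set.

\begin{theorem}[No Acceleration in Terms of Distance]\label{thm:distance}
There is no kernel and no sequence $r(k)=o(1/k)$ such that \eqref{eq:kernel} satisfies
\[
f(\theta_k)-\min f\le r(k)\,L\,|\theta_0-\theta^*|^2\qquad(k\ge1)
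\]
for every $\theta_0$ and every convex $f:\R\to\R$ with $L$-Lipschitz gradient and a unique minimizer $\theta^*$.
\end{theorem}

\begin{proof}
Suppose that they exist. Take $L=1$, $\theta_0=1$ and $\theta^*=0$, and write $z_n=1-1/n$ for $n\ge2$.

\emph{Quadratics.} We have $|P_k(\mu)|\le\sqrt{2r(k)/\mu}$, so Lemma \ref{lem:pr} applies and $G(z_n)>-1$. For $\mu=1/(2+G(z_n))$ we have $0<1+\mu G(z_n)\le2$. Hence
\[
\frac n2\le V_\mu(z_n)\le1+\sqrt{2(2+G(z_n))}\;\sum_{k\ge1}\sqrt{r(k)}\,z_n^k .
\]
The last sum is $o(\sqrt n)$, so $G(z_n)/n\to\infty$.

\emph{An asymmetric function.} Take $n$ large enough that $G(z_n)$ and $G(z_{20n})$ are positive. Put $\eps=1/(40n)$, and define $f$ by $f(0)=0$ and $f'(\theta)=\max(\theta,-\eps)$. Write $\theta^\pm=\max(\pm\theta,0)$. Then $f(\theta)\ge(\theta^+)^2/2$ and $f(\theta)\ge\eps\theta^--\eps^2/2$. Since $r(k)\le C/k$, the iterates are bounded, and $\theta_k^-\le C$ for $k>n$ with $C$ independent of $n$.

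Let $\Theta^\pm(z)=\sum_k\theta_k^\pm z^k$ and $g(z)=\sum_kf'(\theta_k)z^k$. For $0<z<1$, the recursion and the form of $f'$ give
\[
\Theta^-=\Theta^+-\frac1{1-z}+Gg,\qquad\Theta^+-\frac{\eps}{1-z}\le g\le\Theta^+ .
\]
Put $a=\Theta^+(z_{20n})\ge1$. Then $g(z_{20n})\ge a/2$ and $g(z_n)\le\Theta^+(z_n)\le a$. Therefore
\[
\Theta^-(z_{20n})\ge\tfrac a2G(z_{20n})-20n,\qquad\Theta^-(z_n)\le a\bigl(1+G(z_n)\bigr).
\]
Since $z_n^k\ge\frac14$ for $k\le n$, we also have $\Theta^-(z_{20n})\le4\Theta^-(z_n)+Cn$. Combining these inequalities and dividing by $a$ gives $G(z_{20n})\le8G(z_n)+Cn$. Thus $G(z_n)/n$ is bounded along a sequence $n=20^jn_0$. This contradicts the first step.
\end{proof}

\section{Implementation}\label{sec:impl}

An exact implementation of \eqref{eq:kernel} stores every past gradient. For any given precision, logarithmically many vectors are enough.

\begin{lemma}[Recursive Implementation and Complexity]\label{lem:impl}
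Let $J\ge1$, and let $\pi^{(J)}$ be the image of $\pi$ under $\gamma\mapsto\max(2^{-J},2^{\lceil\log_2\gamma\rceil})$. LMGD with $\pi^{(J)}$ satisfies all the bounds that Theorem \ref{thm:upper} gives for $\pi$ with $j\le J$. It stores $J+1$ averages. Each step uses one gradient, one projection and $O(Jd)$ further operations.
\end{lemma}

\begin{proof}
For $j\le J$, the rounded value of $\gamma$ is at most $2^{-j}$ exactly when $\gamma\le2^{-j}$. So $\tau_j$ is unchanged. Rounding does not decrease $\gamma$, so $M_j$ and $T_j$ do not increase. The new measure is supported on $\{1,2^{-1},\dots,2^{-J}\}$.
\end{proof}

For the measures in Theorem \ref{thm:test}, $M_j$ is bounded, so $J=O(\log(1/\eps))$ suffices for accuracy $\eps LD^2$. Taking a larger $J$ does not weaken any of the guarantees. Table \ref{tab:alg} lists the steps.

\begin{table}[htbp]
\centering
\caption{One LMGD step, with $\pi_j=\pi^{(J)}(\{2^{-j}\})$. Initially every $u_j$ is zero.}\label{tab:alg}
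\begin{tabular}{ll}
\toprule
Step & Expression\\
\midrule
1. Extrapolate & $\theta\gets x+\sum_{j=0}^J\pi_ju_j$\\
2. Take a gradient step & $x^+\gets\Pi(\theta-\eta\nabla f(\theta))$\\
3. Update the memory & $u_j\gets(1-2^{-j})u_j+2^{-j}(x^+-x)$ for $0\le j\le J$\\
4. Advance & $x\gets x^+$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to Classification under Drift}\label{sec:app}

Consider logistic regression with features of norm at most one and parameters in a ball $\cC$ of diameter $D$. The distribution of the labelled data may change with time. Its risk $f_k$ is convex with $L=\frac14$, and a fresh mini-batch of size $n$ gives $\sigma^2\le1/n$. This is an instance of setting (N), where $\nu$ measures variation in the uniform norm, as in \cite{bgz}. For other tracking results on first-order methods, see \cite{madden}.

We use one measure for all problems:
\[
\pi_*(\{2^{-j}\})\propto\frac{2^{-j}}{(j+1)^2}\qquad(j\ge0).
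\]

\begin{corollary}[Noise and Drift]\label{cor:drift}
Under Assumption \ref{ass:smooth} and setting (N), suppose that $\nu+\eta\sigma^2\le D^2/\eta$. Let $1\le t\le k-k_0$ and $\ell=\log(2+t)$. Then LMGD with $\pi_*$ satisfies
\[
\E F_k(x_k)\le C\left[\frac{\ell^4D^2}{\eta t^2}+\Bigl(\frac{\ell^4D^2}{\eta}\Bigr)^{1/3}(\nu+\eta\sigma^2)^{2/3}\right]
\]
with an absolute constant $C$.
\end{corollary}

\begin{proof}
Here $M_j\le2$ and $2^j\le T_j\le C2^j(j+1)^2$. Let $j_t$ be the largest $j$ with $T_0+\dots+T_j\le t$. Then $j_t+1\le C\ell$ and $2^{j_t}\ge ct/\ell^2$. Put $a=D^2/\eta$ and $b=\nu+\eta\sigma^2\le a$. For each $j\le j_t$, Theorem \ref{thm:upper} bounds the error by $C(a4^{-j}+2^j(j+1)^2b)$.

If $\ell^2b>a$, take $j=0$. The error is then at most $Ca\le Ca^{1/3}(\ell^2b)^{2/3}$. Otherwise take the largest $j\le j_t$ with $8^j\ell^2b\le a$. The error is at most $Ca4^{-j}$, and either $j=j_t$ or $4^{-j}\le4(\ell^2b/a)^{2/3}$.
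\end{proof}

\subsection*{Key Observations}
The following rates omit logarithmic factors.
\begin{itemize}
\item \textbf{Abrupt change.} With $\sigma=\nu=0$ and $\eta=1/(2L)$, the error $t$ steps after the last change is of order $LD^2/t^2$. The method does not know when the change occurred.
\item \textbf{Slow drift.} With $\sigma=0$ and the same step size, the long-run error is at most of order $(LD^2)^{1/3}\nu^{2/3}$. This holds for all $\nu\le LD^2$ simultaneously.
\item \textbf{Stochastic gradients.} With $\nu=0$ and the constant step size $\eta=\min\{1/(2L),D/(\sigma t^{3/2})\}$, the error after $t$ steps is at most of order $LD^2/t^2+\sigma D/\sqrt t$. This is the optimal rate obtained with schedules in \cite{lan}. Only the scalar $\eta$ depends on the horizon.
\end{itemize}
These are worst-case guarantees. We have not optimized the constants, and we report no experiments.

\section{Conclusion and Future Work}\label{sec:conc}

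For fixed gradient memory on smooth convex functions, we have shown the following.
\begin{itemize}
\item \textbf{Memory can replace a schedule.} The attainable profiles are exactly those with $I(\varphi)<\infty$. The resulting rates come within a factor $(\log k)^{2+\delta}$ of $1/k^2$, and a factor $(\log k)^2$ is not enough.
\item \textbf{The memory must be long.} Untempered fractional memory accelerates, while any fixed exponential tempering limits the asymptotic worst-case rate to $1/k$.
\item \textbf{Acceleration has a cost.} An accelerating kernel cannot converge geometrically on any of the quadratics $\mu\theta^2/2$, and its rate cannot be stated in terms of the initial distance alone.
\end{itemize}

\textbf{Future Directions} include:
\begin{itemize}
\item the best rates of fixed kernels under growth conditions;
\item convergence of the iterates when the minimizer is not unique;
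\item lower bounds for fixed kernels followed by time-dependent averaging, which Theorem \ref{thm:output} does not cover.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{aggarwal} A. Aggarwal. Convergence analysis of fractional gradient descent. arXiv:2311.18426.
\bibitem{as} Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. \emph{ICML}, 2016.
\bibitem{abc} H. Attouch, R. I. Bo\c{t} and E. R. Csetnek. Fast optimization via inertial dynamics with closed-loop damping. \emph{J. Eur. Math. Soc.} 25, 2023.
\bibitem{bt} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
\bibitem{bgz} O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. \emph{Oper. Res.} 63, 2015.
\bibitem{caputo} M. Caputo. Linear models of dissipation whose $Q$ is almost frequency independent, II. \emph{Geophys. J. R. Astron. Soc.} 13, 1967.
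\bibitem{cd} A. Chambolle and C. Dossal. On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''. \emph{J. Optim. Theory Appl.} 166, 2015.
\bibitem{duren} P. L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{hai} P. V. Hai and J. A. Rosenfeld. The gradient descent method from the perspective of fractional calculus. arXiv:1911.08058.
\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.} 133, 2012.
\bibitem{lee} H. Lee, J. Lee and H. Kim. Fast and scalable Caputo fractional gradient descent via perturbation-preserving memory compression. arXiv:2607.15505.
\bibitem{lucas} J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: stability through passive damping. \emph{ICLR}, 2019.
\bibitem{madden} L. Madden, S. Becker and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.
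\bibitem{naifar} O. Naifar. Theoretical framework for tempered fractional gradient descent: application to breast cancer classification. arXiv:2504.18849.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27, 1983.
\bibitem{oc} B. O'Donoghue and E. Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Found. Comput. Math.} 15, 2015.
\bibitem{orvieto} A. Orvieto, J. Kohler and A. Lucchi. The role of memory in stochastic optimization. arXiv:1907.01678.
\bibitem{ranoto} T. Ranoto. Fractional-order Nesterov dynamics for convex optimization. arXiv:2509.11987.
\bibitem{ups} V. Ugrinovskii, I. R. Petersen and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. \emph{Automatica} 155, 2023.
\bibitem{yarotsky} D. Yarotsky. Corner gradient descent. arXiv:2504.12519.
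\bibitem{yv} D. Yarotsky and M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228.
\end{thebibliography}

\end{document}
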